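# The Fragility of Optimal Top-$k$ Identification from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberger and Rudi (2026) give an asymptotically optimal algorithm for fixed-confidence top-$k$ identification under the Bradley–Terry model. In their simulations it is also correct on data that are only stochastically transitive. We show that this robustness cannot be guaranteed for any asymptotically optimal algorithm. For every analytic non-logistic link with positive slope at zero, including Thurstone's, and every $c>0$, there is an instance with that link on which all such algorithms err with probability at least $\delta^c$. With $n$ items the exponent can be $O(1/n)$, and for Gaussian feedback this order is sharp. The Goldberger–Rudi algorithm itself is inconsistent: for a link arbitrarily close to the logistic one, its error probability stays bounded away from zero as $\delta\to0$.

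## 1 Introduction

Suppose a leaderboard operator wants the $k$ best of $n$ language models and pays for each pairwise vote. She fits a Bradley–Terry model and uses it to choose the next pair and to decide when to stop. She does not believe that votes follow the logistic curve exactly. Some voters click at random, and the noise may be closer to Gaussian. Her target, however, is the set of $k$ largest utilities whatever the link. She may therefore hope that a wrong link costs only efficiency.

Goldberger and Rudi (2026), henceforth GR, give her an algorithm whose expected number of comparisons matches the information-theoretic lower bound as the risk $\delta$ tends to zero. They also run it on matrices that satisfy only strong stochastic transitivity (SST), and observe no errors. A natural explanation is that an optimal design must compare the items at the cutoff, either directly or against common opponents. Such evidence is valid under every link.

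This explanation fails in general. The $k$-th item $u$ has to be certified against the items below it, so it plays them. The $(k+1)$-th item $v$ plays the items above it. Large groups of similar items play mostly among themselves, and redirecting some of these comparisons across groups is almost free. The optimal design can therefore separate $u$ from $v$ by adding log-odds along a path through the groups. That addition is valid only for the logistic link.

**Contributions.** We turn this observation into three results.

1. For any link that differs from the logistic one at a finite order, asymptotic optimality rules out every error guarantee $\delta^c$ with $c$ independent of the instance (Theorem 6.1).
2. With $n$ items, it rules out any exponent above $130/n$. On the same instance, the GR algorithm returns a wrong set with probability that does not vanish with $\delta$ (Theorem 6.2).
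3. For Gaussian feedback, the exponent $1/(5n)$ is attainable over all SST instances with no loss of optimality (Theorem 6.3).

**Organization.** Section 2 discusses earlier work, and Section 3 reduces the question to one about optimal designs. Section 4 analyzes these designs. Section 5 describes the algorithms, and Section 6 states the theorems. Proofs are in the appendices.

## 2 Related Work

### 2.1 Ranking under a Misspecified Model

Ren et al. (2020) select the top $k$ under SST and a stochastic triangle inequality, without matching constants. Heckel et al. (2019) show by simulation that Bradley–Terry algorithms can fail when entries of the preference matrix are replaced at random.

The closest ranking result is due to Tang et al. (2025). They show that the Bradley–Terry estimate recovers an SST ranking under uniform pairing, but can fail under other pairings. We cannot choose the pairing. We show that optimality itself forces a harmful one.

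### 2.2 Pure Exploration and Misspecification

The closest bandit result is due to Réda et al. (2021). They show that an algorithm that is $\delta$-correct for a misspecified linear class must pay the lower bound of that class, even on linear instances. Their perturbations are arbitrary within a norm ball. Ours preserve a latent-utility model with one prescribed link, and they exclude $\delta^c$-correctness for every $c>0$.

The tension between optimal design and model error goes back to Box and Draper (1959). The trap in Theorem 6.2 is in the spirit of Berk–Nash equilibrium (Esponda and Pouzo, 2016). Fudenberg et al. (2021) prove that Bayesian learners can converge to uniformly strict equilibria of this kind. Here the design is fully mixed and is learned by a primal–dual method, so a separate argument is needed.

## 3 Model and Lower Bound

### 3.1 Assumed and True Models

As in GR, let $\Theta=\{\theta\in\mathbb R^n:\sum_i\theta_i=0,\ \|\theta\|_\infty\le R\}$, with $R>0$ fixed. All utility vectors have a positive top-$k$ gap, and $S^*(\theta)$ is the top-$k$ set. A *boundary pair* $(i,j)$ has $i\in S^*(\theta)$ and $j\notin S^*(\theta)$. For a pair $e=(i,j)$ write $\theta_e=\theta_i-\theta_j=\chi_e^\top\theta$. In the Bradley–Terry model, $i$ beats $j$ with probability $\sigma(\theta_e)=1/(1+e^{-\theta_e})$.

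Call $\theta$ *small* if $\max_i\theta_i-\min_i\theta_i\le R/2$. Let $\Gamma^*(\theta)$ be the max–min information rate in the lower bound of Garivier and Kaufmann (2016).

**Definition 3.1.** A strategy is *asymptotically optimal* if it is $\delta$-correct on $\Theta$ for every $\delta$, and $\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\to1/\Gamma^*(\theta)$ at every small $\theta$.

The GR algorithm meets this definition by their Proposition 6.4 and Theorem 6.5.

A *link* is a continuous, strictly increasing $f:\mathbb R\to(0,1)$ with $f(-x)=1-f(x)$. An *$f$-instance* $P$ has win probabilities $p_e=f(\phi_e)$ for some utilities $\phi$, and so satisfies SST. Define
$$\mathrm{err}_P(\delta)=\mathbb P_P\big(\tau_\delta<\infty,\ \hat S_{\tau_\delta}\ne S^*(\phi)\big).$$

**Assumption 1.** After rescaling its argument, $\operatorname{logit}f(x)=x+\kappa x^r+o(x^r)$ as $x\downarrow0$, for some $\kappa\ne0$ and $r\ge2$.

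This holds for every analytic link with $f'(0)>0$ other than a rescaled logistic. Thurstone's link has $r=3$ and $\kappa>0$. The link $(1-\epsilon)\sigma+\epsilon/2$, in which a fraction $\epsilon\in(0,1)$ of votes are coin flips, has $r=3$ and $\kappa<0$.

### 3.2 A Lower Bound on the Error

Let $K(\eta,z)=8\,\mathrm{kl}(\sigma(\eta),\sigma(\eta+z))=2\int_0^z(z-t)\operatorname{sech}^2\frac{\eta+t}2\,dt$. This function is convex in $z$ and satisfies $K(\eta,z)=K(-\eta,-z)\le z^2$. Moreover,
$$K(\eta,z)=z^2\Big[1-\tfrac14\big(\eta^2+\tfrac23\eta z+\tfrac16z^2\big)+O(\eta^4+z^4)\Big].\tag{1}$$

A *design* $N$ assigns nonnegative weights to pairs, with total $|N|$. An *inversion* of a boundary pair $(i,j)$ is a vector $x$ with $x_j-x_i\ge\theta_i-\theta_j$. Its *energy* is $\sum_eN_eK(\theta_e,x_e)$. A design is *feasible* if every inversion has energy at least $1$. It is *optimal* if it is feasible with the least total, which we denote $T(\theta)$.

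Clipping $x$ to $[x_i,x_i+\theta_i-\theta_j]$ does not increase its energy. For small $\theta$, the centered vector $\theta+x$ then lies in $\Theta$. Hence the box constraint is inactive and $1/\Gamma^*(\theta)=8T(\theta)$.

**Lemma 3.2.** Let $\theta$ be small, and let $P$ have log-odds $y_e$ and a top-$k$ set other than $S^*(\theta)$. Every asymptotically optimal strategy satisfies
$$\limsup_{\delta\to0}\frac{\log(1/\mathrm{err}_P(\delta))}{\log(1/\delta)}\le\max_{N\text{ optimal at }\theta}\ \sum_eN_e(y_e-\theta_e)^2 .$$

Everything in this subsection apart from (1) also holds for Gaussian feedback $\mathcal N(\theta_e,1)$. There $K=z^2$, the factor $8$ becomes $2$, and $y_e$ is the true mean.

## 4 Structure of the Oracle Problem

Our instances consist of two single items $u,v$ and a few clusters of tied items. These groups are arranged on a path from $u$ to $v$. A *chord* is a pair of items in two distinct groups that are not adjacent on the path. Write $N_{\rm ch}$ for the total weight of the chords.

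### 4.1 Three Clusters

Let $a>0$ and $0<\Delta=O(a^2)$. Put $a_E=a$, and let $(a_C,a_D)$ be either $(3a,a)$ or $(2a,2a)$. In path order, and before centering, the groups are:

| Group | $u$ | $C$ | $E$ | $D$ | $v$ |
|---|---|---|---|---|---|
| Size | $1$ | $M$ | $m=\lceil a^5/\Delta^4\rceil$ | $M$ | $1$ |
| Utility | $0$ | $-a_C$ | $-a_E$ | $a_D-\Delta$ | $-\Delta$ |

Take $k=M+1$, so that the top set is $D\cup\{u\}$.

**Proposition 4.1.** As $a\to0$, with $M$ sufficiently large depending on $a$, every optimal design has $N_{\rm ch}=o(\Delta^{-2})$.

Separating $u$ from $v$ directly, or through common opponents, takes chord weight of order $\Delta^{-2}$. An optimal design thus collects a vanishing fraction of that evidence.

### 4.2 The Quadratic Problem

Let $L(N)=\sum_eN_e\chi_e\chi_e^\top$, and let $\mathcal R_e(N)$ be the effective resistance. It satisfies the triangle inequality, and $1/\mathcal R_e(N)=\min\{x^\top L(N)x:x_e=1\}$ is concave in $N$ (Lyons and Peres, 2016). When $K$ is replaced by $z^2$, feasibility means $\mathcal R_e(N)\le\theta_e^2$ for all boundary pairs. We call this the *quadratic problem*.

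The next lemma combines two standard ideas: the square-root solution of trace-optimal design (e.g., Li and Miklau, 2013), and the fact that the square root of a Laplacian is a Laplacian (e.g., Riascos and Mateos, 2014).

**Lemma 4.2.** Let $\mathcal S$ be a connected spanning set of pairs, with $\theta_e\neq0$ on $\mathcal S$. There is a unique design $N^*$ of least total with $\mathcal R_e\le\theta_e^2$ on $\mathcal S$, and all its weights are positive. Moreover, $L(N^*)^2=L(p)$ for some $p\ge0$ with connected spanning support in $\mathcal S$, and $\mathcal R_e(N^*)=\theta_e^2$ whenever $p_e>0$. Both $N^*$ and $p$ are continuous in $\theta$.

The optimal design always retains some evidence that does not depend on the link.

**Proposition 4.3.** Let $N^*$ solve the quadratic problem, and let $(i,j)$ be a boundary pair. If $Q$ is skew-symmetric and $Q_{jl}\ge Q_{il}$ for all $l$, then
$$\sum_eN^*_e(Q_e-\theta_e)^2\ge\frac1{\sqrt2\,\pi n}.$$

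### 4.3 Two Clusters

The order $1/n$ is attained. Fix $b\ge3$, let $n=2k$, and use the path $u,C,D,v$ with $|C|=|D|=k-1$. Set
$$\vartheta^\circ_u=\tfrac12,\qquad\vartheta^\circ_C=\tfrac12-b,\qquad\vartheta^\circ_D=b-\tfrac12,\qquad\vartheta^\circ_v=-\tfrac12 .$$
Let $U$ be the set of centered $\vartheta$ with $|\vartheta_e-\vartheta_e^\circ|\le\frac1{10}$ for all $e$. Let $\mathcal T$ be the tree formed by $(u,v)$ and all $u$–$C$ and $D$–$v$ pairs.

**Proposition 4.4.** For large $k$ and every $\vartheta\in U$, the solution of the quadratic problem has $p_e>0$ exactly on $\mathcal T$, and $N^*_{\rm ch}\le32/(n\vartheta_{uv}^2)$.

## 5 Algorithms

### 5.1 The GR Algorithm

Let $\hat\theta_t$ be the maximum likelihood estimate (MLE) on $\Theta$, with boundary pairs $\hat B_t$. Let $\gamma_e(w;\theta)$ be the least $w$-weighted divergence from $\theta$ to a parameter that inverts $e$. The algorithm maintains
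$$w_t\propto\exp(\mu_t\Psi^w_{t-1})\ \text{ on all pairs},\qquad q_t\propto\exp(-\mu_t\Psi^q_{t-1})\ \text{ on }\hat B_t,$$
where $\mu_t=t^{-\alpha}$ and $\alpha\in(0,1)$. The scores $\Psi^w,\Psi^q$ accumulate bounded, nonnegative, unbiased estimates $\hat g^w_t,\hat g^q_t$ of the two gradients of $\sum_eq_e\gamma_e(w;\hat\theta_t)$ at $(w_t,q_t)$. By construction, $\langle w_t,\hat g^w_t\rangle=\langle q_t,\hat g^q_t\rangle$.

The counts satisfy $N(t)=\sum_{\tau\le t}w_\tau+o(t)$ deterministically, and each grows at least as a power of $t$ (GR, Lemma F.1). The algorithm stops when the log-likelihood ratio against every inversion exceeds a threshold. This threshold lies between $\log(1/\delta)$ and $\log(1/\delta)+O(\log(2t))$.

### 5.2 A Guarded Stopping Rule

For Gaussian feedback, let $\hat Q_e$ be the empirical means. For a $k$-set $S$ define
$$\tilde Z(S,t)=\min_{i\in S,\,j\notin S}\ \inf_{Q':\,Q'_{jl}\ge Q'_{il}\ \forall l}\ \tfrac12\sum_eN_e(t)(\hat Q_e-Q'_e)^2,$$
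with $Q'$ skew-symmetric. Let
$$\tilde\beta(t,\delta)=\tfrac{11}{10}\Big[\log\tfrac1\delta+\tfrac{n^2}4\log(1+10t)\Big].$$
The *guarded algorithm* uses the GR sampling rule and stops in either of two cases.

- It returns $\hat S_t=S^*(\hat\theta_t)$ if the GR test passes at risk $\delta/2$ and $\tilde Z(\hat S_t,t)\ge\tilde\beta(t,\delta^{1/(5n)})$.
- It returns any $S$ with $\tilde Z(S,t)\ge\tilde\beta(t,\delta/2)$.

## 6 Theoretical Guarantees and Their Limits

**Theorem 6.1 (Non-logistic links).** Let $f$ satisfy Assumption 1, and let $c>0$. There are $n$, $k$ and an $f$-instance $P$ on which every asymptotically optimal strategy has $\mathrm{err}_P(\delta)\ge\delta^c$ for all sufficiently small $\delta$.

The instance does not depend on the strategy. In particular, knowing the alternative link in advance does not help.

**Theorem 6.2 (Inconsistency).** Let $\epsilon\in(0,1)$. For all large even $n$ and $k=n/2$, there are a link with $(1-\epsilon)x\le\operatorname{logit}f(x)\le x$ for $x\ge0$, and an $f$-instance $P$, such that:

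(i) every asymptotically optimal strategy has $\mathrm{err}_P(\delta)\ge\delta^{130/n}$ for all sufficiently small $\delta$;

(ii) the GR algorithm, with any fixed choice of its tuning parameters, has $\liminf_{\delta\to0}\mathrm{err}_P(\delta)>0$.

Under uniform sampling the same MLE finds the correct set (Tang et al., 2025). The failure in (ii) is caused by the allocation.

An *SST Gaussian instance* has observations $\mathcal N(Q_{ij},1)$, where $Q$ is skew-symmetric. We require an ordering with $Q_{il}\ge Q_{jl}$ for all $l$ whenever $i\succ j$, and with $Q_{(k),(k+1)}>0$.

**Theorem 6.3 (The exponent for Gaussian feedback).**

(i) For all large even $n$ and $k=n/2$, there is an SST Gaussian instance on which every asymptotically optimal strategy errs with probability at least $\delta^{130/n}$ for all sufficiently small $\delta$.

(ii) For all $n$ and $k$, the guarded algorithm is asymptotically optimal. On every SST Gaussian instance it stops almost surely and errs with probability at most $\delta^{1/(5n)}$.

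## 7 Conclusions

The guarantee of GR cannot be extended to a second link satisfying Assumption 1 without giving up the exact constant. For Gaussian feedback, the error exponent that survives over SST instances is $\Theta(1/n)$ in the worst case over $k$.

Our instances are large, and the constant in Theorem 6.2(ii) is not explicit and may be very small. There is thus no conflict with the simulations of GR. The lower bounds concern exact optimality, and do not exclude robustness at a slightly larger constant. Two questions remain open: whether inconsistency occurs for Thurstone's link itself, and whether Theorem 6.3(ii) has a Bradley–Terry analogue.

## A Proof of Lemma 3.2

We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). If $\mathbb E_\theta\tau<\infty$, then for every preference matrix $P'$ and every $\mathcal A\in\mathcal F_\tau$,
$$\sum_e\mathbb E_\theta[N_e(\tau)]\,\mathrm{kl}(\sigma(\theta_e),p'_e)\ge\mathrm{kl}\big(\mathbb P_\theta(\mathcal A),\mathbb P_{P'}(\mathcal A)\big).$$
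Let $\mathcal A$ be the event of stopping with $S^*(\theta)$, and put $N^\delta=\mathbb E_\theta[N(\tau_\delta)]/(8\log(1/\delta))$.

First let $P'$ range over the parameters in $\Theta$ with another top set. By continuity, every limit point of $N^\delta$ is feasible. Since $|N^\delta|\to T(\theta)$, every limit point is optimal.

Now take $P'=P$. The left side is at most $\log(1/\delta)\sum_eN_e^\delta(y_e-\theta_e)^2$. The right side is at least $(1-\delta)\log(1/\mathrm{err}_P(\delta))-\log2$. ∎

## B Proof of Proposition 4.1

**Outline.** We find a number $V$ such that every feasible design has $|N|\ge V+\frac{a^2}2N_{\rm ch}$. We then construct a feasible design of total $V+o(a^2/\Delta^2)$. Together these prove the proposition.

We let $M\to\infty$ first, writing $o_M(1)$, and then let $a\to0$. Note that $1/m=O(a^3)$. Put $\zeta=a^{3/2}$ and $\omega=a^{11/4}$.

### B.1 Parameters

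For a cluster $X$ and a group $Y$, let $\eta_{XY}=\theta_X-\theta_Y$ if $X\in\{C,E\}$, and let $\eta_{DY}=\theta_Y-\theta_D$. By (1),
$$\pi_{XY}:=\frac{K(\eta_{XY},a_X)}{2K(0,a_X)}=\frac12-\frac18\Big(\eta_{XY}^2+\frac23\eta_{XY}a_X\Big)+O(a^4).\tag2$$
We have $\eta_{XY}a_X=-(\theta_X-\theta_Y)\theta_X+O(a^3)$. Hence, for two clusters,
$$1-\pi_{XY}-\pi_{YX}=\tfrac16(\theta_X-\theta_Y)^2+O(a^3).\tag3$$
Write $h_1=\theta_E-\theta_C$ and $h_2=\theta_D-\theta_E$. Then $h_1h_2\ge(3-o(1))a^2$.

The *parents* of $C,E,D$ are $u,C,v$, respectively. Let $\eta_X$ and $\pi_X$ denote the values for $X$ and its parent. Set $\lambda_C=\lambda_D=1$ and $\lambda_E=1-\pi_{CE}-\zeta^2$. By (2) and (3), $\lambda_X>\pi_X$. So there is $z_X\in(0,a_X)$ with
$$\nu_X\big[K(\eta_X,a_X)+(|X|-1)K(\eta_X,z_X)\big]=\lambda_X,\qquad\nu_X:=\frac1{2K(0,a_X-z_X)}.\tag4$$

Equation (4) implies $(|X|-1)K(\eta_X,z_X)\le2(\lambda_X-\pi_X)a_X^2$. Thus $z_C,z_D=o_M(1)$ and $z_E=O(a^2/\sqrt m)=O(a^{7/2})$. Substituting back into (4) gives
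$$M\nu_Cz_C^2,\ M\nu_Dz_D^2=\tfrac12+O(a^2),\qquad m\nu_Ez_E^2=\tfrac16h_1^2+o(a^2).\tag5$$
In particular, $z_E\asymp a^2/\sqrt m\asymp\Delta^2a^{-1/2}$.

### B.2 A Bound for Every Feasible Design

Take one inversion for each cluster member $i$, and one for the pair $(u,v)$. The cluster columns below give the displacement of all members other than $i$.

| Inversion | Weight | $x_i$ | $u$ | $C$ | $E$ | $D$ | $v$ |
|---|---|---|---|---|---|---|---|
| $i\in C$ | $\nu_C$ | $a_C-z_C$ | $-z_C$ | $0$ | $-\zeta z_C$ | $-\zeta z_C$ | $-\zeta z_C$ |
| $i\in E$ | $\nu_E$ | $a_E-z_E$ | $-z_E$ | $-z_E$ | $0$ | $0$ | $0$ |
| $i\in D$ | $\nu_D$ | $z_D-a_D$ | $\zeta z_D$ | $\zeta z_D$ | $\zeta z_D$ | $0$ | $z_D$ |
| $(u,v)$ | $\nu_0$ | | $0$ | $0$ | $0$ | $\Delta$ | $\Delta$ |

The *load* of a pair $e$ is the weighted sum of $K(\theta_e,x_e)$ over these inversions. Equations (2)–(5) give the following loads.

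- Pairs inside a cluster, $u$–$C$ pairs and $D$–$v$ pairs have load exactly $1$.
- A $C$–$E$ pair has load $\lambda_E+\pi_{CE}+\zeta^2(\frac12+O(a^2))+o_M(1)<1$.
- An $E$–$D$ pair has load $\pi_{ED}+\pi_{DE}+o(a^2)+\nu_0\Delta^2(1+O(a^2))$. Choose $\nu_0$ to make this equal to $1$. Then $\nu_0\Delta^2=h_2^2/6+o(a^2)$.
- A $C$–$D$ pair has load $\pi_{CD}+\pi_{DC}+(h_1^2+h_2^2)/6+o(a^2)=1-h_1h_2/3+o(a^2)$.
- Pairs of type $u$–$E$, $u$–$D$, $v$–$C$ and $v$–$E$ have load $\frac12(1-\zeta)^2+\frac12+O(a^2)$.
- The pair $(u,v)$ has load $(1-\zeta)^2+O(a^2)$.

So all loads are at most $1$, and chords have load at most $1-a^2/2$. Summing the feasibility constraints with these weights gives
$$|N|-\tfrac{a^2}2N_{\rm ch}\ge V:=\nu_0+\sum_X|X|\nu_X .$$

### B.3 A Nearly Matching Design

The *base design* of $X$ gives each member total weight $\alpha_X$ to its parent, spread evenly, and weight $\beta_X$ to each other member. Choose these weights so that the convex function
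$$F_X(z)=\alpha_X\big[K(\eta_X,a_X)+(|X|-1)K(\eta_X,z)\big]+(|X|-1)\beta_XK(0,a_X-z)$$
has minimum $1$ at $z_X$.

Stationarity fixes a positive ratio $\beta_X/\alpha_X\sim z_X/a_X$. By (4), the value $1$ is equivalent to
$$\lambda_X\alpha_X+\tfrac12(|X|-1)\beta_X=\nu_X.\tag6$$
Since $|X|z_X/a_X\to\infty$, we get $|X|\beta_X\sim a_X^{-2}$ and $|X|\alpha_X\sim1/(a_Xz_X)$. Therefore $M\alpha_C$ and $M\alpha_D$ tend to infinity with $M$. The total $C$–$E$ weight is $W_1:=m\alpha_E\asymp a^{-1/2}\Delta^{-2}$.

Take the union of the three base designs, and add weight $W_2=(1+a^{1/4})\Delta^{-2}$ spread evenly over $E\times D$. Define the *partners* $C'=E$, $E'=D$ and $D'=E$. Let $W_X$ be the total weight between $X$ and $X'$.

Finally, remove total weight $W_X(\pi_{XX'}-\omega)$ evenly from the pairs inside each $X$. Enough weight is available, because $M$ is large and $m/a^2\gg W_2$. By (6) and (3), the resulting total is
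$$\sum_X|X|\nu_X+W_1(\zeta^2+\omega)+W_2(1-\pi_{ED}-\pi_{DE}+2\omega)=V+o(a^2/\Delta^2).$$

### B.4 Feasibility

Suppose an inversion has energy below $1$. Clip it, and then average it over the permutations inside clusters that fix its endpoints. By convexity the energy stays below $1$. The inversion is now constant on each cluster, apart from the endpoints.

*Pairs $u$–$C$, $u$–$E$ and $D$–$v$.* Let $i\in X$ be the cluster endpoint. Translate so that the other endpoint is at $0$, and reverse signs if $X=D$. Then $x_i=a_X$, and the rest of $X$ is at some $z\in[0,a_X]$.

If $X$ is $C$ or $D$, the energy bound forces $z=o_M(1)$, and the base design of $X$ contributes $F_X(z)\ge1$. If $X=E$, it forces $x_C=o_M(1)$ and $z=O(W_1^{-1/2})=O(a^{9/4})$. The base design of $E$ then contributes at least $1-o_M(1)$, because $m,\alpha_E,\beta_E$ do not depend on $M$.

Put $y=a_X-z$ and $\eta=\eta_{XX'}$. For some $|t|\le a_X$, the pairs between $X$ and its partner contribute
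$$\frac{W_X}{|X|}\big[K(\eta,y+t)+(|X|-1)K(\eta,t)\big]\ge\frac{W_X}{|X|}\Big[K(\eta,y)-\frac{2y^2}{|X|-1}\Big].$$
Here we used $K(\eta,y+t)\ge K(\eta,y)-2y|t|$ and $K(\eta,t)\ge t^2/2$. The removal of weight inside $X$ subtracts $2W_X(\pi_{XX'}-\omega)K(0,y)/|X|$.

By (1), $K(\eta,y)/(2K(0,y))=\pi_{XX'}+O(az+a^4)$. Both this error and $1/|X|$ are $o(\omega)$. The net gain is therefore at least $\omega W_XK(0,y)/|X|>0$. For $X=E$ it is bounded below independently of $M$. So the energy exceeds $1$, a contradiction.

*The pair $(u,v)$.* By (1) and the series law, the energy is at least
$$\frac{(1-O(a^2))\,\Delta^2}{1/W_1+1/W_2+o_M(1)}=\frac{1-O(a^2)}{O(a^{1/2})+(1+a^{1/4})^{-1}}>1.$$

*Pairs $D$–$X$ with $X\in\{C,E\}$.* Since $K\le z^2$, the pairs already treated satisfy $\mathcal R_e\le\theta_e^2$. By the triangle inequality, the energy is at least
$$(1-O(a^2))\,\frac{(a_D+a_X-\Delta)^2}{a_D^2+\Delta^2+a_X^2}>1.\qquad∎$$

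## C Proofs for Sections 4.2 and 4.3

### C.1 Proof of Lemma 4.2

Maximize $2\operatorname{tr}L(p)^{1/2}-\sum_ep_e\theta_e^2$ over $p\ge0$ supported in $\mathcal S$. This function is strictly concave and tends to $-\infty$. Its maximizer is therefore unique and continuous in $\theta$. The support is connected and spanning, because adding weight $\epsilon$ between two components gains order $\sqrt\epsilon$.

Set
$$L_*=L(p)^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty\big(I-e^{-tL(p)}\big)\,t^{-3/2}\,dt.\tag7$$
The heat kernel $e^{-tL(p)}$ is stochastic with positive entries. So $L_*=L(N^*)$ for a design with positive weights. The derivative of the objective in $p_e$ is $\mathcal R_e(N^*)-\theta_e^2$. This gives feasibility, with equality on the support of $p$.

If $L$ is the Laplacian of any feasible design, then $\operatorname{tr}(L_*^2L^+)\le\sum_ep_e\theta_e^2=\operatorname{tr}L_*$. Hence
$$0\le\big\|L^{1/2}-L_*(L^+)^{1/2}\big\|_F^2=\operatorname{tr}L-2\operatorname{tr}L_*+\operatorname{tr}(L_*^2L^+)\le\operatorname{tr}L-\operatorname{tr}L_* .$$
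Since $\operatorname{tr}L(N)=2|N|$, this proves optimality and uniqueness. ∎

### C.2 Proof of Proposition 4.3

We have $Q_{ij}\le0$. For $l\neq i,j$, the deviations $Q_{jl}-\theta_{jl}$ and $Q_{il}-\theta_{il}$ differ by at least $\theta_{ij}$. So the sum is at least $\theta_{ij}^2\,\Omega\ge\mathcal R_{ij}\,\Omega$, where
$$\Omega=N^*_{ij}+\tfrac12\sum_{l\ne i,j}\min(N^*_{il},N^*_{jl}).$$

Let $P_t=e^{-tL(p)}$. The overlap $\sum_l\min(P_t(i,l),P_t(j,l))$ is continuous and nondecreasing, and runs from $0$ to $1$. Let it equal $\frac12$ at $t_*$. The terms $l=i$ and $l=j$ are each at most $P_t(i,j)$. So (7) gives
$$\Omega\ge\frac1{4\sqrt\pi}\int_{t_*}^\infty\tfrac12t^{-3/2}\,dt=\frac1{4\sqrt{\pi t_*}} .$$
For $t\le2t_*$ we have $\|P_{t/2}\chi_{ij}\|_1\ge1$. Therefore
$$\mathcal R_{ij}=\frac1{\sqrt\pi}\int_0^\infty\|P_{t/2}\chi_{ij}\|_2^2\,t^{-1/2}\,dt\ge\frac{2\sqrt{2t_*}}{n\sqrt\pi}.$$
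Multiplying the two bounds proves the claim. ∎

### C.3 Proof of Proposition 4.4

Apply Lemma 4.2 with $\mathcal S=\mathcal T$. By connectivity, $p>0$ on all of $\mathcal T$. By the triangle inequality, each $D$–$C$ pair has resistance at most $2(b+0.1)^2+1.1^2<(2b-1.1)^2$. So this design solves the full quadratic problem.

Let $x$ be the indicator of $D\cup\{v\}$. Then $L_*^2x=-p_{uv}\chi_{uv}$, so $L_*x=-p_{uv}L_*^+\chi_{uv}$. Subtracting coordinate $u$ from coordinate $v$ gives
$$N^*_{\rm ch}+N^*_{uv}=p_{uv}\mathcal R_{uv}.\tag8$$

It remains to bound $p_{uv}$. For a leaf $i$ with tree edge $e$,
$$p_e=(L_*^2)_{ii}\ge(L_*)_{ii}^2\ge\mathcal R_e^{-2}\ge p_0:=(b+1)^{-4}.$$
Next, $\mathcal R_{uv}=\frac2\pi\int_0^\infty\chi_{uv}^\top(L(p)+t^2I)^{-1}\chi_{uv}\,dt$. The integrand is the resistance between $u$ and $v$ in the tree, after every vertex is joined to a common ground with conductance $t^2$. It is at most $(p_{uv}+G_t/2)^{-1}$, where
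$$G_t=t^2+(k-1)\frac{p_0t^2}{p_0+t^2}.$$
We have $G_t\ge kt^2/2$ for $t^2\le p_0$, and $G_t\ge t^2+(k-1)p_0/2$ otherwise. Integrating gives
$$\mathcal R_{uv}\le\frac2{\sqrt{kp_{uv}}}+\frac2{\sqrt{(k-1)p_0/2}} .$$
Since $\mathcal R_{uv}=\vartheta_{uv}^2\ge0.81$, the last term is at most $\mathcal R_{uv}/2$ for large $k$. Then $p_{uv}\le16/(k\mathcal R_{uv}^2)$, and (8) completes the proof. ∎

## D Proofs of Theorems 6.1, 6.2(i) and 6.3(i)

**Theorem 6.1.** The inverse $\psi$ of $\operatorname{logit}f$ satisfies $\psi(y)=y-\kappa y^r+o(y^r)$ as $y\downarrow0$. Put $\Delta=\frac12|\kappa|(1+3^r-2^{r+1})a^r$, which is positive. Use the instance of Section 4.1, with $(a_C,a_D)=(3a,a)$ if $\kappa>0$ and $(2a,2a)$ if $\kappa<0$.

Define $\phi$, constant on clusters, by
$$\phi_u=0,\quad\phi_C=-\psi(a_C),\quad\phi_E=\phi_C+\psi(a_C-a),$$
$$\phi_D=\phi_E+\psi(a_D+a-\Delta),\quad\phi_v=\phi_D-\psi(a_D).$$
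The resulting $f$-instance agrees with the Bradley–Terry instance on every pair that is not a chord. In both cases $\phi_v=\Delta+o(\Delta)>\phi_u$, so its top set is $D\cup\{v\}$.

Also $\phi_i=\theta_i+O(\Delta)$, so the log-odds differ by $O(\Delta)$ on chords. By Proposition 4.1, the bound in Lemma 3.2 is $o(1)$ as $a\to0$. Choose $a$ so that it is below $c$. ∎

**Theorems 6.2(i) and 6.3(i).** Choose $b\ge3$ with $2/(b+1)\le\epsilon$. Let $\theta=s\vartheta^\circ$ for a small $s>0$. Let $g$ be odd and continuous, with slope $1$ on $[0,bs]$ and slope $(b-1)/(b+1)$ beyond. Put $f=\sigma\circ g$ and
$$\phi_u=-\tfrac s2,\qquad\phi_C=-s(b+\tfrac12),\qquad\phi_D=s(b+\tfrac12),\qquad\phi_v=\tfrac s2 .$$
The true top set is $D\cup\{v\}$. Since $g((2b+1)s)=(2b-1)s$, we have
$$g(\phi_e)=\theta_e\ \text{ off the chords},\qquad|g(\phi_e)-\theta_e|\le2s\ \text{ on the chords}.\tag9$$

Let $N^s$ be any optimal design at $\theta$. By (1), $s^2N^s$ is feasible for the quadratic problem at $\vartheta^\circ$, and its total is within a factor $1+O(s^2)$ of the optimum. By uniqueness it converges to $N^*$ as $s\to0$.

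By Proposition 4.4 and (9), the bound in Lemma 3.2 is at most $128/n+o(1)$. This is below $130/n$ for small $s$. For Gaussian feedback, take $Q_e=g(\phi_e)$ and argue in the same way. ∎

## E Proof of Theorem 6.2(ii)

**Outline.** We keep the instance (9). While the estimate stays near $\theta$, the optimal designs almost avoid the chords. The data then keep the estimate near $\theta$. The main task is to show that the primal–dual iterates follow these designs although the estimate moves.

### E.1 The Limiting Game

Let $B$ be the set of boundary pairs. For $\vartheta\in U$, take $N^*$ and $p$ from Proposition 4.4, put $T=|N^*|$, and define
$$w^*=\frac{N^*}T,\qquad q^*_e=\frac{p_e\vartheta_e^2}{2T},\qquad\gamma^0_e(w)=\frac{\vartheta_e^2}{\mathcal R_e(w)},\qquad J(w;\vartheta)=\frac1T-\sum_eq^*_e\gamma_e^0(w).$$
Both $w^*$ and $q^*$ are probability vectors, continuous in $\vartheta$, with supports that do not depend on $\vartheta$. Also $\gamma^0_e(w^*)\ge1/T$ on $B$. Let $\mathcal K$ be the convex hull of $\{w^*(\vartheta):\vartheta\in U\}$, a compact set of positive vectors.

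**Lemma E.1.** For large $k$:

(a) $J(w;\vartheta)\ge0$ on the simplex, with equality only at $w^*$.

(b) If $q$ is a probability vector on $B$ and $\sum_eq_e\nabla\gamma_e^0(w^*)$ is a constant vector, then $q=q^*$.

(c) Every $w\in\mathcal K$ has $w_{\rm ch}\max_e\mathcal R_e(w)\le\frac1{50}$.

*Proof.* Up to sign, the minimizer defining $\gamma^0_e(w^*)$ is $x^e=\vartheta_eL_*^+\chi_e/\mathcal R_e(N^*)$. Hence
$$\Sigma_q:=\sum_eq_ex^e(x^e)^\top=L_*^+L(\tilde q)L_*^+,\qquad\tilde q_e=q_e\vartheta_e^2/\mathcal R_e(N^*)^2 .$$
In particular, $\Sigma_{q^*}=\Pi/(2T)$, where $\Pi$ is the projection onto centered vectors.

(a) We have $\sum_eq_e^*\gamma^0_e(w)\le\operatorname{tr}(L(w)\Sigma_{q^*})=1/T$. Equality makes $x^e$ a minimizer for $w$, for every $e\in\mathcal T$. So $L(w)L_*^+\chi_e=c_e\chi_e$ for some scalars $c_e$. Symmetry of $L_*^+L(w)L_*^+$ gives
$$(c_e-c_{e'})\,\chi_e^\top L_*^+\chi_{e'}=0.$$
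For adjacent edges the last factor is nonzero, since the source and sink potentials are strict extremes when all conductances are positive. So all $c_e$ agree. The tree edges span the centered vectors, and hence $w=w^*$.

(b) The coordinates of the gradient are $\chi_e^\top\Sigma_q\chi_e$, over all pairs $e$. If they agree, then $\Sigma_q\propto\Pi$. Thus $L(\tilde q)\propto L(p)$, which gives $q=q^*$.

(c) The tree has diameter three, so $\mathcal R_e(N^*)\le3(b+1)^2$ for all $e$. At $w^*$ the product is therefore at most $120(b+1)^2/n$. The inequality passes to the convex hull because $1/\mathcal R_e$ is concave. ∎

### E.2 The Trap

Fix $b$ and $k$, and run the algorithm without stopping. We choose a small $\eta>0$, then a small $s$, then a large $t_0$. The symbol $\xi$ denotes errors that these choices make arbitrarily small, uniformly over the blocks defined below.

Write $\vartheta_t=\hat\theta_t/s$, and multiply payoffs, gradients and scores by $8/s^2$. When $\vartheta_t\in U$, we have $\hat B_t=B$ and $\gamma_e=\gamma_e^0+O(s^2)$. The gradient estimates then lie in $[0,G]$, where $G=4b^2|B|$. By strict convexity of the projections, $\nabla\gamma_e\to\nabla\gamma_e^0$ as $s\to0$, uniformly over $U$ and over compact sets of positive designs.

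Consider the *hybrid* process whose outcomes follow $\theta$ up to time $t_0$ and $P$ afterwards. By Azuma's inequality, the following holds with probability tending to one as $t_0\to\infty$: for every $t\ge t_0$, all centered win counts and centered gradient sums are at most $t^{2/3}$ in absolute value. We work on this event.

Divide time into blocks $(t_j,t_{j+1}]$ of length $\ell_j=\lceil\eta t_j\rceil$. Define
$$H_t(\vartheta)=\big\langle w^*(\vartheta),\ \max\Psi^w_t-\Psi^w_t\big\rangle+\big\langle q^*(\vartheta),\ \Psi^q_t-\min\nolimits_B\Psi^q_t\big\rangle\ge0 .$$
This is an unregularized version of the Fenchel coupling used by Mertikopoulos et al. (2018).

**Step 1: the estimate.** *There is $\rho>0$, depending only on $b$ and $k$, with the following property. If $N(t_j)/t_j$ is within $\rho$ of $\mathcal K$, then $\vartheta_t\in U$ and $\|\vartheta_t-\vartheta_{t_j}\|\le\xi$ for $t_j\le t\le t_{j+1}$.*

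Let $w=N(t)/t$. Let $sy_e$ be the average of the true log-odds over past comparisons of $e$. Up to a constant, $8/(s^2t)$ times the log-likelihood at $s\vartheta$ equals
$$-\sum_ew_e(\vartheta_e-y_e)^2+\xi,$$
uniformly on bounded sets. By concavity, $\vartheta_t$ is within $\xi$ of the least-squares fit
$$\vartheta^\circ+L(w)^+\sum_ew_e(y_e-\vartheta^\circ_e)\chi_e .$$
By (9) and Cauchy–Schwarz, its pairwise differences deviate from those of $\vartheta^\circ$ by at most $2w_{\rm ch}\max_e\mathcal R_e(w)$.

By Lemma E.1(c), we can choose $\rho$ so that this is at most $\frac1{20}$ within distance $2\rho$ of $\mathcal K$, and so that all weights are bounded below there. During a block, $w$ and $y$ then change by $O(\eta)$, whichever pairs are sampled. This proves the claim.

**Step 2: descent.** *Suppose $\vartheta\in U$, and $\vartheta_\tau\in U$ is within $d$ of $\vartheta$ for $t<\tau\le t'$. Then*
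$$H_{t'}(\vartheta)-H_t(\vartheta)\le-\sum_{t<\tau\le t'}J(w_\tau;\vartheta)+O(d+s^2)(t'-t)+o(t').\tag{10}$$

The exponential-weights potential is within $O(1/\mu_\tau)$ of $\max\Psi^w_\tau$. In round $\tau$ it increases by at most $\langle w_\tau,\hat g^w_\tau\rangle+O(\mu_\tau)$ (GR, proof of Lemma F.4). The same statements apply to $-\Psi^q$ on $B$. The two inner products cancel, so $\max\Psi^w-\min_B\Psi^q$ increases by at most $o(t')$.

The rest of the increment is $\sum_\tau(\langle q^*,\hat g^q_\tau\rangle-\langle w^*,\hat g^w_\tau\rangle)$. Replacing the estimates by their conditional means costs $o(t')$. The first mean is $1/T-J(w_\tau;\vartheta)+O(d+s^2)$. The second is an average of $w^*$-weighted divergences to inversions, so it is at least $\min_{e\in B}\gamma_e(w^*)\ge1/T-O(d+s^2)$. This proves (10).

**Step 3: resetting.** *There is $\epsilon_0>0$, depending only on $b$ and $k$, with the following property. If the conclusion of Step 1 holds and the block average of $J(w_\tau;\vartheta_{t_j})$ is at most $\epsilon_0$, then $H_{t_{j+1}}(\vartheta_{t_j})\le3G\ell_j$.*

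Fix a small $\epsilon_1>0$. By Lemma E.1(a) and compactness, we can choose $\epsilon_0$ so that $\|w_\tau-w^*\|\le\epsilon_1$ in all but an $\epsilon_1$ fraction of the rounds. In such a round all weights are bounded below, so all primal scores agree to within $O(1/\mu_\tau)=o(t_j)$.

Compare the first and last such rounds. It follows that the block average of $\hat g^w_\tau$ is within $O(\epsilon_1)+\xi$ of a constant vector. This average is also within $O(\epsilon_1)+\xi$ of $\sum_e\bar q_e\nabla\gamma_e^0(w^*)$, where $\bar q$ is the block average of $q_\tau$. By Lemma E.1(b) and compactness, $\bar q\ge q^*/2$ if $\epsilon_1$ and $\xi$ are small.

So each tree edge has, in some round of the block, a dual score within $o(t_j)$ of the minimum. Every score gap with positive weight in $H$ is therefore $o(t_j)$ at some time in the block. Each gap grows by at most $G$ per round, which proves the claim.

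**Step 4: induction.** Under $\theta$ we have $\vartheta_t\to\vartheta^\circ$ almost surely (GR, Corollary 6.2). Then (10) gives, almost surely,
$$\limsup_{t\to\infty}\frac1t\Big[H_t(\vartheta^\circ)+\sum_{\tau\le t}J(w_\tau;\vartheta^\circ)\Big]=O(s^2).$$
Take $s^2\ll\eta$. For large $t_0$, with probability close to one, $\sum_{\tau\le t_0}J(w_\tau;\vartheta^\circ)\le\xi t_0$ and the following statements hold for $j=0$:

(A) $H_{t_j}(\vartheta_{t_j})\le4G\ell_j$;

(B) $N(t_j)/t_j$ is within $\rho$ of $\mathcal K$.

Suppose they hold up to $j$. By Steps 1–3,
$$H_{t_{j+1}}(\vartheta_{t_j})\le\max(3G,\ 4G-\epsilon_0+\xi)\,\ell_j.$$
Replacing $\vartheta_{t_j}$ by $\vartheta_{t_{j+1}}$ multiplies $H$ by at most $1+\xi$, because $w^*$ and $q^*$ are continuous with fixed supports on the compact set $U$. This gives (A) for $j+1$.

The same replacement and (10) give, for each $i\le j$,
$$H_{t_{i+1}}(\vartheta_{t_{i+1}})\le H_{t_i}(\vartheta_{t_i})-\sum_{t_i<\tau\le t_{i+1}}J(w_\tau;\vartheta_{t_i})+\xi\ell_i .$$
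Summing over $i$, the total of $J$ up to time $t_{j+1}$ is at most $\xi t_{j+1}$. By Lemma E.1(a), the average of the $w_\tau$ is within $\xi$ of $\mathcal K$. The counts track this average, which gives (B).

**Step 5: the output.** With positive probability under the hybrid law, $\vartheta_t\in U$ for all $t\ge t_0$ and all counts grow linearly. The hybrid law has bounded density with respect to $\mathbb P_P$, since the two differ only in $t_0$ Bernoulli outcomes. So this event has probability $c_0>0$ under $P$, and $c_0$ does not depend on $\delta$.

On this event, strong concavity of the log-likelihood makes every stopping statistic grow linearly, so the algorithm stops. The statistics are bounded before $t_0$, so for small $\delta$ it stops after $t_0$. It then returns $D\cup\{u\}$, which is wrong. Hence $\mathrm{err}_P(\delta)\ge c_0$ for all small $\delta$. ∎

## F Proof of Theorem 6.3(ii)

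Let $X_e(t)=N_e(t)(\hat Q_e-Q_e)$. The product of normal mixtures (Robbins, 1970)
$$\prod_e\big(1+10N_e(t)\big)^{-1/2}\exp\frac{X_e(t)^2}{2(N_e(t)+1/10)}$$
is a martingale with mean one. By Ville's inequality, for every $\delta'\in(0,1)$,
$$\mathbb P_Q\Big(\exists t:\ \tfrac12\sum_eN_e(t)(\hat Q_e-Q_e)^2\ge\tilde\beta(t,\delta')\Big)\le\delta'.\tag{11}$$

*Error.* If $S$ is wrong, then some $j\notin S$ precedes some $i\in S$ in the true order. So $Q$ is admissible in the infimum defining $\tilde Z(S,t)$, and (11) bounds the error by $\delta^{1/(5n)}$. When the model is correct, each of the two stopping conditions errs with probability at most $\delta/2$. This follows from (11) and from the time-uniform bound in GR, Appendix D.

*Termination.* For the true top set, $\tilde Z$ is at least the minimum of $\frac12N_{ij}(t)(\hat Q_{ij})_+^2$ over boundary pairs. This grows at least as a power of $t$, so the algorithm stops almost surely.

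*Optimality.* Fix a small $\theta$ and $\epsilon>0$. Let $t\ge2(1+\epsilon)T(\theta)\log(1/\delta)$, with $\delta$ small. Outside an event of probability $O(t^{-2})$, the following statements hold.

- The GR test passes at time $t$ with the correct set (GR, Appendix E).
- The vector $N(t)/t$ lies in any prescribed neighborhood of $N^*/T(\theta)$. This uses GR, Proposition 6.3, by which the empirical information rate approaches $\Gamma^*$ with this probability, together with uniqueness in Lemma 4.2.
- Each $\hat Q_e$ lies in any prescribed neighborhood of $\theta_e$, by (11).

Since $1/(\sqrt2\pi)>0.225$, Proposition 4.3 and continuity give
$$\frac{\tilde Z(\hat S_t,t)}t\ge\frac{0.224}{2nT(\theta)},\qquad\text{while}\qquad\frac{\tilde\beta(t,\delta^{1/(5n)})}t\le\frac{0.22}{2nT(\theta)}+o(1).$$
So the guard passes too, and $\mathbb P_\theta(\tau_\delta>t)=O(t^{-2})$. Summing over $t$ gives
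$$\mathbb E_\theta[\tau_\delta]\le(1+\epsilon)\frac{\log(1/\delta)}{\Gamma^*(\theta)}+O(1).$$
Letting $\epsilon\downarrow0$ matches the lower bound of Garivier and Kaufmann (2016). ∎
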